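\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Switching Stochastic Schedules in Exponential Fork-Join Queues:\\ Sharp Waiting Time Bounds and the Price of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic scheduling strategy for a Fork-Join (FJ) system is a probability distribution for the number of servers that share a job. KhudaBukhsh, Rizk, Fr\"ommgen and Koeppl bounded the delay tails of such strategies for Poisson arrivals and exponential servers that are each faster than the arrival stream. Their analysis assumes that the servers are drawn once and then kept.

We determine, in the same setting, how far this assumption can be relaxed. We prove that their waiting time bound holds for every switching pattern that is independent of the arrival and service times, over every finite horizon from an empty system. In fact, at every level, keeping the servers fixed maximizes the expected number of servers whose backlog exceeds that level. Their response time bound can fail under such switching, by a factor whose worst case lies between 2 and 6. If the scheduler may observe the backlog, the waiting time bound fails as well. We construct schedulers for which the bound $B$ tends to zero, the true tail is $B^{1-1/e+o(1)}$, and the delay threshold must be multiplied by $(1+o(1))\ln\ln(1/B)$ to restore a tail of order $B$. A matching upper bound shows that both losses are the worst possible when the mean number of utilized servers is $B^{-o(1)}$.
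\end{abstract}

\section{Introduction}
\label{sec:intro}

Fork-Join (FJ) queues describe systems, such as MapReduce clusters and multipath transport, in which a job is divided among several servers and has to wait for the slowest of them. Using more servers shortens each task but adds queues that can delay the job. KhudaBukhsh, Rizk, Fr\"ommgen and Koeppl \cite{KRFK} study this trade-off through \emph{stochastic strategies}, that is, distributions $f_S$ of the number $S$ of utilized servers. For Poisson arrivals of rate $\lambda$ and exponential tasks of rate $\mu S^\varphi$, where $\mu>\lambda$, they prove that the waiting time satisfies
\begin{equation}
\Prob(W\ge\sigma)\le e^{\lambda\sigma}\,\E\bigl[S e^{-\mu\sigma S^\varphi}\bigr],
\label{eq:source}
\end{equation}
and they optimize the right-hand side over $f_S$.

The proof of \eqref{eq:source} conditions on $S$ and lets the system reach the corresponding steady state. The choice of servers is therefore \emph{frozen}. The situations that motivate random $S$ in \cite{KRFK}, namely users who request different numbers of servers and spot markets with volatile prices, need not behave in this way. There $S$ can change from one job to the next, in long bursts, or in response to congestion, and $f_S$ only records how often each value occurs. A job then inherits backlog that was created under other values of $S$.

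Two standard tools fall short here. The martingale behind \eqref{eq:source} needs one decay rate, whereas each value of $S$ has its own. Comparison theorems for queues in a random environment do single out the frozen environment as the worst one \cite{Rolski86,Leskela}, but they do so for increasing convex functions of the delay, and a tail probability is not of this kind.

In this paper we keep the Poisson and exponential assumptions of \cite{KRFK} and ask what $f_S$ alone can guarantee. Our contributions are: \textbf{(1)} A proof that \eqref{eq:source} holds, with a sharp prefactor, for every schedule that is independent of the arrival and service times. Neither stationarity nor slow switching is needed. \textbf{(2)} Two examples that limit this extension. The response time bound of \cite{KRFK} can fail by a factor approaching $2$, although never by more than $6$. For general arrival and service distributions, the frozen system can underestimate the tail by an arbitrarily large factor. \textbf{(3)} A scheduler with feedback whose tail at level $c\sigma$ is $B^{1-e^{-c}+o(1)}$, where $B\to0$ is the right-hand side of \eqref{eq:source}, and a proof that no scheduler with $\E[S]=B^{-o(1)}$ does worse.

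Sect.~\ref{sec:model} sets up the model. Sect.~\ref{sec:oblivious} treats schedules without feedback, and Sect.~\ref{sec:feedback} those with feedback. Sect.~\ref{sec:related} reviews related work and Sect.~\ref{sec:conclusions} concludes. The proofs of the theorems are collected in Sect.~\ref{sec:appendix}.

\section{Fork-Join queueing systems with switching}
\label{sec:model}

This section describes the model of \cite{KRFK} with a server set that may change at every arrival. We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$, and $\ind(\cdot)$ denotes an indicator.

\subsection{System description}

There are $N$ first-come first-served servers with rates $\mu_1,\dots,\mu_N>\lambda$, and a scaling coefficient $\varphi\in[0,1]$. The time $T_j$ between jobs $j$ and $j+1$ is exponential with rate $\lambda$. Job $j$ is split over a nonempty set $A_j\subseteq[N]$ of size $S_j$. For $n\in A_j$ we put
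\[
\nu_{n,j}=\mu_nS_j^\varphi,\qquad \theta_{n,j}=\nu_{n,j}-\lambda,\qquad \rho_{n,j}=\lambda/\nu_{n,j},
\]
and the task at server $n$ takes time $X_{n,j}=\xi_{n,j}/\nu_{n,j}$. The $\xi_{n,j}$ are exponential with mean one, and all $\xi_{n,j}$ and $T_j$ are independent. For $n\notin A_j$ we put $\nu_{n,j}=\infty$ and $X_{n,j}=\rho_{n,j}=0$.

We call $(A_j)$ a \emph{schedule} and distinguish three classes, each contained in the next.
\begin{itemize}
\item A \emph{frozen} schedule draws one set, independently of all $\xi_{n,j}$ and $T_j$, and uses it for every job.
\item An \emph{oblivious} schedule is any random sequence $(A_j)$ that is independent of all $\xi_{n,j}$ and $T_j$.
\item A \emph{feedback} schedule chooses $A_j$ from the $\xi_{n,i}$ and $T_i$ with $i<j$ and from independent randomness. In particular, it may use the current backlogs.
\end{itemize}

\subsection{Waiting and response times}

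The system starts empty. The backlog $W_{n,j}$ that job $j$ finds at server $n$ obeys
\[
W_{n,1}=0,\qquad R_{n,j}=W_{n,j}+X_{n,j},\qquad W_{n,j+1}=(R_{n,j}-T_j)^+ .
\]
Fix a horizon $J$ and let $\tau$ be uniform on $[J]$, independently of everything else. The waiting time and response time of job $\tau$, and the number of servers it finds above level $\sigma$, are
\[
W=\max_{n\in A_\tau}W_{n,\tau},\qquad R=\max_{n\in A_\tau}R_{n,\tau},\qquad Z(\sigma)=\sum_{n\in[N]}\ind(W_{n,\tau}>\sigma).
\]
Neither $W$ nor $R$ has an atom in $(0,\infty)$, so strict and weak tail inequalities agree. A statement holds \emph{in the long run} if it holds for every limit point as $J\to\infty$.

The \emph{strategy} of a schedule is the law $f_S$ of $S=S_\tau$. Our bounds are expressed through
\begin{equation}
B_p(\sigma)=\E\sum_{n\in A_\tau}\rho_{n,\tau}^{\,p}\,e^{-\theta_{n,\tau}\sigma},\qquad p\in\{1,0,-1\}.
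\label{eq:B}
\end{equation}
These satisfy $B_1\le B_0\le B_{-1}$. They depend on how often each set is used, but not on the order. For identical servers, with $\mu_n=\mu$ and $\rho=\lambda/\mu$,
\[
B_p(\sigma)=\rho^{\,p}e^{\lambda\sigma}\,\E\bigl[S^{1-p\varphi}e^{-\mu\sigma S^\varphi}\bigr].
\]
Thus $B_0$ is the bound \eqref{eq:source}. The response time bound in \cite[Thms.~3 and 4]{KRFK} is at least $B_{-1}$, with equality for $\varphi=1$. For heterogeneous servers and $A_j=[S_j]$, the two bounds in \cite[Thm.~5]{KRFK} are at least $B_0$ and $B_{-1}$, conditionally on the rates.

\section{Scheduling without feedback}
\label{sec:oblivious}

We begin with oblivious schedules. They include redrawing the servers for every job, periodic patterns, and server pools driven by an external price process with arbitrary memory.

\subsection{Waiting times}

\begin{theorem}
\label{thm:wait}
Consider the FJ system of Sect.~\ref{sec:model}, with Poisson arrivals and exponential servers of rates $\mu_n>\lambda$. For every oblivious schedule, every horizon $J$ and every $\sigma>0$,
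\[
\Prob(W>\sigma)\le\E[Z(\sigma)]\le B_1(\sigma).
\]
For every frozen schedule, $\E[Z(\sigma)]=B_1(\sigma)$ in the long run. If moreover the servers are identical, the long-run value of $\Prob(W>\sigma)/B_1(\sigma)$ tends to $1$ as $\sigma\to\infty$.
\end{theorem}

The core of the theorem is a statement about one queue with Poisson arrivals. If its jobs have exponential service times with arbitrary deterministic rates $\nu_1,\nu_2,\ldots>\lambda$, then its waiting times satisfy
\begin{equation}
\sum_{j=1}^J\Prob(W_j>\sigma)\le\sum_{j=1}^J\frac{\lambda}{\nu_j}\,e^{-(\nu_j-\lambda)\sigma}.
\label{eq:single}
\end{equation}
The $j$-th term on the right is the stationary M/M/1 tail for the rate $\nu_j$. So the waiting time of a randomly chosen job is \emph{stochastically} smaller than the mixture of the frozen waiting times. The inequality does not hold term by term, since a fast job may follow many slow ones.

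The proof has three steps: 1) the response time tails of consecutive jobs are related by an implicit step of a drift-diffusion equation; 2) a convex functional of the whole tail function decreases whenever the tail at $\sigma$ exceeds its frozen value; and 3) a level-crossing identity passes from response times to waiting times. See Sect.~\ref{sec:appendix}.

\medskip
\noindent\textbf{Example: The Binomial strategy under a volatile market.}
Take identical servers and $\varphi=1$. Suppose that each $S_j$ is Binomial$(N,p)$ conditioned to be positive, and let $q=1-p$. Whatever the dependence among the $S_j$, an oblivious schedule satisfies
\[
\Prob(W>\sigma)\le\rho\, e^{\lambda\sigma}\,\frac{(q+pe^{-\mu\sigma})^N-q^N}{1-q^N}.
\]
No estimate of the market's time scale is needed.

\medskip
\noindent\textbf{Example: General distributions.}
The first theorem of \cite{KRFK} allows general renewal arrivals and service times. The comparison with the frozen system does not extend to that setting, even up to a constant. Fix an integer $L\ge2$, let $N=2$, and choose $\varphi$ with $2^\varphi=1+1/L$. Let jobs arrive at unit intervals. Let the unscaled service times be independent, equal to $1+1/L$ with probability $1-1/L$ and to $0$ otherwise. Their mean is below one. With $S=2$ every scaled task lasts $1$ or $0$, so no job waits. A frozen schedule with $f_S(1)=1/L$ therefore has $\E[Z(\sigma)]\le1/L$ for all $\sigma>0$.

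Now send jobs $1,L+1,2L+1,\dots$ to server 1 alone, and all others to both servers. The long-run strategy is the same. Every job after the first has a single-server job among its last $L$ predecessors. If that job and those after it have nonzero tasks at server 1, the backlog there is at least $1/L$. Hence, in the long run, $\Prob(W>\sigma)\ge(1-1/L)^L\ge1/4$ for $\sigma<1/L$.

\subsection{Response times}

For response times the bound of \cite{KRFK} survives only up to a factor.

\begin{theorem}
\label{thm:resp}
Consider the FJ system of Sect.~\ref{sec:model} and let $\mu_{\min}=\min_n\mu_n$. For every oblivious schedule, every horizon $J$ and every $\sigma>0$,
\[
\Prob(R>\sigma)\le\min\Bigl\{6,\;1+\frac{6}{\mu_{\min}\sigma}\Bigr\}\,B_{-1}(\sigma).
\]
\end{theorem}

The proof, in Sect.~\ref{sec:appendix}, uses a second functional of the same family. The factor tends to one at high levels, but it cannot be dropped.

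\medskip
\noindent\textbf{Example: Isolated sequential jobs.}
Take identical servers and $\varphi=1$. Send jobs $1,L+1,2L+1,\dots$ to server 1 alone and all others to all $N$ servers, and let $J$ be a multiple of $L$. If $X$ is the service time of a sequential job, the $i$-th job after it has response time at least $X$ minus $i$ inter-arrival times. Therefore
\[
\Prob(R>\sigma)\ge\frac{e^{-\mu\sigma}}{L}\sum_{i=0}^{L-1}\Bigl(\frac{\lambda}{\lambda+\mu}\Bigr)^i,
\qquad\text{while}\qquad
\lim_{N\to\infty}B_{-1}(\sigma)=\frac{e^{-(\mu-\lambda)\sigma}}{L\rho}.
\]
As $L\to\infty$, the ratio of the two right-hand sides tends to $\rho(1+\rho)e^{-\lambda\sigma}$. This approaches $2$ as $\rho\to1$ and $\lambda\sigma\to0$. The smallest universal constant that repairs the response time bound of \cite{KRFK} thus lies in $[2,6]$.

\section{Scheduling with feedback}
\label{sec:feedback}

We now let the schedule react to congestion. The harmful case is a provider that withdraws servers just when the backlog is large. Small values of $S$ then carry little weight in $f_S$, but they occur at the moments when they matter most.

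\subsection{A bound for all feedback schedules}

\begin{theorem}
\label{thm:upper}
Consider the FJ system of Sect.~\ref{sec:model} under any feedback schedule. Fix a horizon $J$ and $\sigma>0$, and put
\[
B=B_0(\sigma),\qquad Q=\frac{\E[S]}{B}\Bigl(2+\ln\frac{\E[S]}{B}\Bigr).
\]
Then, for every $c>0$,
\[
\Prob(W>c\sigma)\le\E[Z(c\sigma)]\le3B\,Q^{\,e^{-c}}.
\]
In particular, if $Q>e$, then $\Prob(W>\sigma\ln\ln Q)\le9B$.
\end{theorem}

If $B\to0$ and $\E[S]=B^{-o(1)}$, the bound is $B^{1-e^{-c}-o(1)}$. The proof, in Sect.~\ref{sec:appendix}, is a drift argument with a doubly exponential test function.

\subsection{A schedule that attains the bound}

Take $N$ identical servers, with $N$ large, and linear scaling. Define
\[
s_1=N,\qquad s_{i+1}=s_i-\lceil s_i/\ln N\rceil,
\]
and stop at the first index $M$ with $s_M\le\ln^4N$. Define backlog thresholds by
\begin{equation}
x_1=0,\qquad x_{i+1}=x_i+\sigma\,\frac{s_i-s_{i+1}}{s_i-\rho}\quad(i<M),\qquad x_{M+1}=\infty .
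\label{eq:thresholds}
\end{equation}
The \emph{withdrawal schedule} uses $A_j=[s_i]$ whenever $x_i\le W_{1,j}<x_{i+1}$. Roughly, it offers $Ne^{-x/\sigma}$ servers when the backlog of server 1 is $x$.

\begin{theorem}
\label{thm:lower}
Fix $\lambda<\mu$ and $\sigma>0$. Consider $N$ identical servers with $\varphi=1$ under the withdrawal schedule, and let $B$ be the long-run value of $B_0(\sigma)$. As $N\to\infty$, we have $\ln(1/B)=\mu\sigma N+O(\ln N)$, and in the long run:
\begin{enumerate}
\item[(a)] $\Prob(W>c\sigma)=B^{\,1-e^{-c}+o(1)}$ for every fixed $c>0$;
\item[(b)] there are levels $\sigma_N=(1+o(1))\,\sigma\ln\ln(1/B)$ with $\Prob(W>\sigma_N)/B\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Sect.~\ref{sec:appendix}. The thresholds are chosen so that, on the exponential scale, every value $s_i$ contributes equally to \eqref{eq:source}.

\medskip
\noindent\textbf{What a strategy guarantees:}
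By Thm.~\ref{thm:wait}, every oblivious schedule with the same strategy as the withdrawal schedule has $\Prob(W>\sigma)\le B$. Feedback alone raises this probability to $B^{1-1/e+o(1)}$. Part (a) shows that the exponent $e^{-c}$ in Thm.~\ref{thm:upper} cannot be lowered for any $c$. Part (b) shows that the factor $\ln\ln Q$ is optimal, including its leading constant. In particular, no constant safety factors on the threshold and on the probability make \eqref{eq:source} valid for all feedback schedules.

\section{Related Work}
\label{sec:related}

Exponential bounds for waiting times go back to Kingman \cite{Kingman}. Bounds for FJ systems were obtained by stochastic ordering in \cite{BMS}, by martingales in \cite{RPC}, and by network calculus in \cite{FWJ}. The model with scaled service times and stochastic strategies is due to \cite{KRFK}, which is the starting point of this paper. Systems in which each job independently selects a fixed number of servers are analyzed in \cite{Wang,Mohanty}, and the choice of the degree of parallelism for mean response time in \cite{Berg}. Our question is different: the frequencies are given, and their order in time is unknown.

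The closest results to Thm.~\ref{thm:wait} come from the study of queues in a random environment that followed Ross's conjectures \cite{Ross}. Rolski \cite{Rolski86} bounded such queues by their frozen counterparts, and supermodular ordering has become the standard tool for these comparisons \cite{BR,Leskela}. It controls the mean and other increasing convex functions of the delay. Turning such a comparison into a tail bound by Markov's inequality for $(W-\sigma+h)^+$, with $0<h\le\sigma$, multiplies each term of \eqref{eq:single} by $e^{\theta h}/(\theta h)$, where $\theta=\nu_j-\lambda$. This factor is at least $e$, and it is unbounded as $\theta\sigma\to0$. Inequality \eqref{eq:single} removes it.

For time-varying arrival rates, the frozen mixture is known as the pointwise stationary approximation, and Green and Kolesar \cite{GK} gave numerical evidence that it is an upper bound. Distributional comparisons are available for particular Markovian environments, for example against the averaged system in \cite{AFRS} and for two-state modulation in \cite{GHSY}. Recent work bounds the mean queue length under Markov modulation \cite{GHH} and gives counterexamples to monotonicity of the mean in the modulation speed \cite{Shmalo}. Thm.~\ref{thm:wait} makes no claim of monotonicity in the speed. We are not aware of an earlier stochastic domination by the frozen mixture for an arbitrary sequence of service rates, nor of an earlier form of Thms.~\ref{thm:upper} and \ref{thm:lower}.

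Several of our ingredients are classical. Lemma~\ref{lem:balance} is a finite-horizon form of the level-crossing identity \cite{BP}. Lemma~\ref{lem:step} reflects the fact that a Brownian motion with drift, observed at an exponential time, is a difference of two exponentials. Testing an implicit step against the derivative of a convex functional is standard for parabolic equations, and our functional acts as a storage function in the sense of Willems \cite{Willems}. The new step is the choice of that functional and the inequality in Lemma~\ref{lem:potential}.

\section{Conclusions}
\label{sec:conclusions}

For Poisson arrivals and exponential servers that are each faster than the arrival stream, the waiting time bound of \cite{KRFK} does not require the servers to be kept for any length of time. It suffices that they are chosen independently of the arrival and service times. Under feedback the bound fails. When the mean number of utilized servers is $B^{-o(1)}$, the exact loss is the exponent $1-1/e$ in probability, or the factor $\ln\ln(1/B)$ in delay. Two questions remain open. We have only located the best response time constant in $[2,6]$, and we have not shown that the dependence on $\E[S]$ in Thm.~\ref{thm:upper} is optimal.

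\section{Appendix}
\label{sec:appendix}

The upper bounds are proved one server at a time. We fix a server $n$ and drop its index, writing $W_j,R_j,X_j,\nu_j,\theta_j,\rho_j$.

\begin{lemma}
\label{lem:balance}
Let $h:[0,\infty)\to[0,\infty)$ be bounded and measurable, with $h(0)=0$. For every feedback schedule,
\[
\sum_{j=1}^J\E[h(W_j)]\le\sum_{j=1}^J\E[\rho_jh(R_j)].
\]
\end{lemma}

\begin{proof}
Let $f(x)=\lambda\int_0^xh(y)\,dy$. Given $(W_j,\nu_j)$, the time $X_j$ is exponential with rate $\nu_j$, so
\[
\E[f(R_j)-f(W_j)\mid W_j,\nu_j]=\lambda\int_0^\infty h(W_j+y)e^{-\nu_jy}\,dy=\rho_j\,\E[h(R_j)\mid W_j,\nu_j].
\]
All terms vanish if $\nu_j=\infty$. Since $T_j$ is independent of $R_j$ and $h(0)=0$,
\[
\E[f(R_j)-f(W_{j+1})\mid R_j]=\lambda\int_0^{R_j}h(R_j-t)e^{-\lambda t}\,dt=\E[h(W_{j+1})\mid R_j].
\]
Subtracting and summing gives
\[
\sum_{j=1}^J\bigl(\E[\rho_jh(R_j)]-\E[h(W_{j+1})]\bigr)=\E[f(W_{J+1})]\ge0.
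\]
The claim follows because $h(W_1)=0$ and $h(W_{J+1})\ge0$.
\end{proof}

In the next two lemmas the rates $\nu_j\in(\lambda,\infty)$ are deterministic. For $x\ge0$ let $r_j(x)=\Prob(R_j>x)$, and let $r_0=0$.

\begin{lemma}
\label{lem:step}
For $j\ge1$, the function $r_j$ is a finite sum of polynomials times decaying exponentials. It satisfies $r_j(0)=1$, $r_j'(0)<0$ and $0<r_j(x)<1$ for $x>0$, and
\begin{equation}
\lambda\nu_j(r_j-r_{j-1})=r_j''+\theta_jr_j'.
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
With $u_j(x)=\Prob(W_j>x)$,
\[
u_j(x)=\int_0^\infty r_{j-1}(x+t)\,\lambda e^{-\lambda t}\,dt,\qquad
r_j(x)=e^{-\nu_jx}+\int_0^xu_j(y)\,\nu_je^{-\nu_j(x-y)}\,dy .
\]
The stated form of $r_j$ follows by induction, and $r_j>0$. Differentiation gives $r_{j-1}=u_j-u_j'/\lambda$ and $u_j=r_j+r_j'/\nu_j$. Substituting the second identity into the first gives \eqref{eq:step}. Finally, $r_j'(0)=-\nu_j\Prob(W_j=0)<0$ and $r_j$ is nonincreasing, so $r_j<1$ on $(0,\infty)$.
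\end{proof}

We shall repeatedly use the following remark. If $g\ge0$ on $(0,\infty)$ and $a,\theta>0$, then
\begin{equation}
\int_\theta^a(b-\theta)g(b)\,db\ge0,
\label{eq:sign}
\end{equation}
whichever of $a$ and $\theta$ is larger.

\begin{lemma}
\label{lem:potential}
Fix $\sigma>0$. Let $m:(0,\infty)\to(0,\infty)$ be smooth and integrable, and suppose that
\[
w(x,b)=m(b)\int_0^{\min(x,\sigma)}e^{bt}\,dt\qquad(x\ge0,\ b>0)
\]
is bounded and nonincreasing in $b$. Define
\[
\Phi(b)=\sigma\int_b^\infty m(t)\,dt,\qquad
V(r)=\int_0^\infty\!\int_0^{r(x)}w\Bigl(x,\frac{-\ln z}{x}\Bigr)dz\,dx .
\]
For $j\ge1$ put $a(x)=-x^{-1}\ln r_j(x)$. Then
\begin{equation}
\lambda\nu_j\bigl[V(r_j)-V(r_{j-1})\bigr]\le\Phi(\theta_j)-\Phi(a(\sigma))-\Delta_j,
\label{eq:potential}
\end{equation}
where
\[
\Delta_j=\int_0^\sigma x\int_{\theta_j}^{a(x)}(b-\theta_j)\,m(b)\,db\,dx\ \ge0.
\]
\end{lemma}

\begin{proof}
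Write $r=r_j$ and $\theta=\theta_j$. By Lemma~\ref{lem:step}, $a$ extends to a smooth positive function on $[0,\infty)$. Since $w$ is bounded, $V(r_j)$ and $V(r_{j-1})$ are finite. The integrand in $V$ is nondecreasing in $z$, so for every $x>0$
\[
\int_{r_{j-1}(x)}^{r_j(x)}w\Bigl(x,\frac{-\ln z}{x}\Bigr)dz\le w(x,a(x))\,\bigl(r_j(x)-r_{j-1}(x)\bigr).
\]
By \eqref{eq:step}, the left side of \eqref{eq:potential} is therefore at most $\int_0^\infty w(x,a(x))\,(r'+\theta r)'\,dx$.

We integrate by parts. The boundary term at $0$ vanishes because $w(0,\cdot)=0$. The one at infinity vanishes because $w$ is bounded and $r,r'\to0$. The integral thus equals $\lim_{y\to\infty}I_y$, where
\[
I_y=-\int_0^y(r'+\theta r)\,\frac{d}{dx}\bigl[w(x,a(x))\bigr]\,dx .
\]
It suffices to bound $I_y$ by the right side of \eqref{eq:potential} for every $y>\sigma$.

Put $k(x,b)=-e^{-bx}\,\partial_bw(x,b)$. This function is nonnegative and continuous, and $k(0,\cdot)=0$. For $x\ne\sigma$ we have $\partial_xw=m(b)e^{bx}\ind(x<\sigma)$, and hence
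\begin{equation}
\partial_xk(x,b)=-b\,k(x,b)-\bigl(m'(b)+x\,m(b)\bigr)\ind(x<\sigma).
\label{eq:kx}
\end{equation}
From $r(x)=e^{-xa(x)}$ we obtain
\[
-(r'+\theta r)=r\,(a-\theta+xa'),\qquad
r\,\frac{d}{dx}\bigl[w(x,a(x))\bigr]=m(a)\ind(x<\sigma)-k(x,a)\,a'.
\]
Multiplying out and discarding the nonpositive term $-x\,k(x,a)\,(a')^2$ gives
\begin{equation}
I_y\le\int_0^\sigma(a-\theta)m(a)\,dx+\int_0^\sigma x\,m(a)a'\,dx-\int_0^y(a-\theta)k(x,a)a'\,dx .
\label{eq:three}
\end{equation}

Integration by parts turns the second integral in \eqref{eq:three} into
\[
\sigma\int_\theta^{a(\sigma)}m(b)\,db-\int_0^\sigma\!\int_\theta^{a(x)}m(b)\,db\,dx.
\]
Also, $(a-\theta)m(a)-\int_\theta^am(b)\,db=\int_\theta^a(b-\theta)m'(b)\,db$. So the first two integrals in \eqref{eq:three} add up to
\begin{equation}
\Phi(\theta)-\Phi(a(\sigma))+\int_0^\sigma\!\int_\theta^{a(x)}(b-\theta)m'(b)\,db\,dx .
\label{eq:firsttwo}
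\end{equation}

For the last term let $H(x)=\int_\theta^{a(x)}(b-\theta)k(x,b)\,db$. Then $H(0)=0$, and $H(y)\ge0$ by \eqref{eq:sign}. Writing out $\int_0^yH'\,dx\ge0$ gives
\begin{equation}
-\int_0^y(a-\theta)k(x,a)a'\,dx\le\int_0^y\!\int_\theta^{a(x)}(b-\theta)\,\partial_xk(x,b)\,db\,dx .
\label{eq:third}
\end{equation}
Add \eqref{eq:firsttwo} and \eqref{eq:third}, and insert \eqref{eq:kx}. The terms with $m'$ cancel, leaving
\[
I_y\le\Phi(\theta)-\Phi(a(\sigma))-\Delta_j-\int_0^y\!\int_\theta^{a(x)}(b-\theta)\,b\,k(x,b)\,db\,dx .
\]
By \eqref{eq:sign}, both $\Delta_j$ and the last integral are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wait}]
\emph{The upper bound.} First let the rates be deterministic and finite. Apply Lemma~\ref{lem:potential} with $m(b)=e^{-b\sigma}$. Then
\[
w(x,b)=\int_{(\sigma-x)^+}^\sigma e^{-bt}\,dt
\]
is at most $\sigma$ and is nonincreasing in $b$. Moreover $\Phi(b)=e^{-b\sigma}$, so $\Phi(a(\sigma))=r_j(\sigma)$. Multiplying \eqref{eq:potential} by $\rho_j$ yields
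\[
\lambda^2\bigl[V(r_j)-V(r_{j-1})\bigr]\le\rho_j\bigl(e^{-\theta_j\sigma}-r_j(\sigma)\bigr).
\]
Since $V(r_0)=0\le V(r_J)$, summation gives
\begin{equation}
\sum_{j=1}^J\rho_jr_j(\sigma)\le\sum_{j=1}^J\rho_je^{-\theta_j\sigma}.
\label{eq:weighted}
\end{equation}
Lemma~\ref{lem:balance} with $h(x)=\ind(x>\sigma)$ now gives \eqref{eq:single}.

If some rates are infinite, replace them by a finite value $\nu>\lambda$. This can only increase the $W_j$ and $R_j$, and the corresponding terms on the right of \eqref{eq:single} vanish as $\nu\to\infty$. Hence \eqref{eq:single} holds with those terms omitted on the right. For an oblivious schedule, condition on $(A_j)$, apply this to every server, sum over the servers, and take expectations. After division by $J$ this is $\E[Z(\sigma)]\le B_1(\sigma)$. Finally, $W>\sigma$ implies $Z(\sigma)\ge1$.

\emph{Sharpness.} Under a frozen schedule, each selected server is an M/M/1 queue, conditionally on the chosen set. With task rate $\nu$ and $\theta=\nu-\lambda$, its stationary waiting time tail is $(\lambda/\nu)e^{-\theta\sigma}$. This gives $\E[Z(\sigma)]=B_1(\sigma)$ in the long run.

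Now let the servers be identical and condition on the chosen set. By Bonferroni's inequality it suffices to show that two selected servers, say 1 and 2, both exceed $\sigma$ with stationary probability $o(e^{-\theta\sigma})$. Their stationary backlogs are jointly distributed as the suprema over $i\ge0$ of $Y_n(i)=\sum_{j\le i}(X_{n,j}-T_j)$, for $n=1,2$. Let $\kappa_n$ be the first $i$ with $Y_n(i)>\sigma$, and let $\widetilde\E$ denote expectation after the change of measure by the martingale $e^{\theta Y_1}$. The strong Markov property and Kingman's bound $\Prob(\sup_iY_2(i)>x)\le e^{-\theta x}$ give
\[
\Prob(\kappa_1\le\kappa_2<\infty)\le e^{-\theta\sigma}\,\widetilde\E\bigl[\min\{1,e^{-\theta(\sigma-Y_2(\kappa_1))}\}\bigr].
\]
Under the new measure, $X_{1,j}$ has rate $\lambda$, while $T_j$ and $X_{2,j}$ have rate $\nu$. Thus $\kappa_1$ is finite and tends to infinity with $\sigma$, the walk $Y_1-Y_2$ has positive drift, and $Y_1(\kappa_1)-\sigma$ is exponential with rate $\lambda$. It follows that $\sigma-Y_2(\kappa_1)\to\infty$ in probability, so the last expectation tends to zero. The case $\kappa_2\le\kappa_1$ is symmetric.
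\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resp}]
By the same reduction as above, it suffices to show for deterministic finite rates that
\begin{equation}
\sum_{j=1}^Jr_j(\sigma)\le\sum_{j=1}^J\min\Bigl\{6,\,1+\frac6{\nu_j\sigma}\Bigr\}\frac{e^{-\theta_j\sigma}}{\rho_j}.
\label{eq:respsingle}
\end{equation}

\emph{The functional.} Take $m(b)=(b+2/\sigma)e^{-b\sigma}$, so that
\[
\Phi(b)=(b+3/\sigma)e^{-b\sigma},\qquad w(x,b)=(b+2/\sigma)\int_{(\sigma-x)^+}^\sigma e^{-bt}\,dt .
\]
For $x>0$ we have $\partial_b\ln w=(b+2/\sigma)^{-1}-\bar t$, where $\bar t$ is the mean of the density proportional to $e^{-bt}$ on $[(\sigma-x)^+,\sigma]$. This mean is smallest for the interval $[0,\sigma]$. Using $e^z-1\ge z+z^2/2$,
\[
\bar t\ge\frac1b-\frac{\sigma}{e^{b\sigma}-1}\ge\frac1{b+2/\sigma}.
\]
So $w$ is nonincreasing in $b$, and letting $b\to0$ shows $w\le2$. Lemma~\ref{lem:potential} applies.

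\emph{Bounding $\Delta_j$.} Fix $j$ and write $\theta=\theta_j$ and $\alpha=a(\sigma)$, so that $r_j(\sigma)=e^{-\alpha\sigma}$. We claim that
\begin{equation}
2\Delta_j\ge(\theta-\alpha-2/\sigma)\,r_j(\sigma).
\label{eq:slack}
\end{equation}
This is clear if $\theta\le\alpha$, so let $\alpha<\theta$. The function $xa(x)=-\ln r_j(x)$ is nondecreasing. Hence $a(x)<b$ whenever $\alpha<b<\theta$ and $\sigma\alpha/b<x\le\sigma$. Restricting the integral defining $\Delta_j$ to these pairs $(x,b)$, and using $m(b)\ge be^{-b\sigma}$, we get
\begin{align*}
2\Delta_j&\ge\int_\alpha^\theta(\theta-b)\,m(b)\,\sigma^2\Bigl(1-\frac{\alpha^2}{b^2}\Bigr)db
\ \ge\ \int_\alpha^\theta(\theta-b)(b-\alpha)\,\sigma^2e^{-b\sigma}\,db\\
&\ge e^{-\alpha\sigma}\int_0^\infty(\theta-\alpha-t)\,t\,\sigma^2e^{-t\sigma}\,dt
\ =\ e^{-\alpha\sigma}(\theta-\alpha-2/\sigma).
\end{align*}
In the last inequality the added part of the integral is negative. This proves \eqref{eq:slack}, and therefore $\theta r_j(\sigma)\le2\Delta_j+2\Phi(\alpha)$.

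\emph{Summation.} Put
\[
d_j=2\lambda\bigl[V(r_j)-V(r_{j-1})\bigr]+(1-\rho_j)r_j(\sigma).
\]
Since $1-\rho_j=\theta_j/\nu_j$, the preceding inequality and \eqref{eq:potential} give $d_j\le2\Phi(\theta_j)/\nu_j$. Telescoping and \eqref{eq:weighted} give
\[
\sum_{j=1}^Jr_j(\sigma)\le\sum_{j=1}^J\bigl(\rho_je^{-\theta_j\sigma}+d_j\bigr).
\]
As $2-\rho_j\le1/\rho_j$, each term satisfies
\[
\rho_je^{-\theta_j\sigma}+d_j\le\Bigl(2-\rho_j+\frac6{\nu_j\sigma}\Bigr)e^{-\theta_j\sigma}\le\Bigl(1+\frac6{\nu_j\sigma}\Bigr)\frac{e^{-\theta_j\sigma}}{\rho_j}.
\]
It remains to obtain the factor $6$ when $\nu_j\sigma<2$. From $w\le2$ and $R_j\le R_{j-1}+X_j$, with $R_0=0$, we have
\[
V(r_j)-V(r_{j-1})\le2\int_0^\infty(r_j-r_{j-1})^+dx\le2/\nu_j .
\]
Thus $d_j\le1+3\rho_j$. Since $\theta_j\sigma<2(1-\rho_j)$,
\[
\rho_je^{\theta_j\sigma}\bigl(\rho_je^{-\theta_j\sigma}+d_j\bigr)\le\rho_j^2+(\rho_j+3\rho_j^2)e^{2(1-\rho_j)}\le1+\frac e2+3<6 .
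\]
This proves \eqref{eq:respsingle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The test function.} Since $B\le\E[S]$, we have $\ell=\ln Q>0$. Put
\[
\psi(x)=\ell e^{-x/\sigma},\qquad C=e^{\psi(c\sigma)}=Q^{\,e^{-c}},\qquad G(x)=C\,e^{-\psi(\min(x,c\sigma))}.
\]
The function $G$ increases from $G_0=Ce^{-\ell}$ at $0$ to the value $1$ at $c\sigma$, and is constant afterwards. Let
\[
h(x)=G(x)\ind(x>0)+\lambda\sigma\,(G(x)-G_0).
\]
For a rate $\nu\in(\lambda,\infty)$ write $\theta=\nu-\lambda$ and $z=\theta\sigma$, and let $X$ be exponential with rate $\nu$. For a bounded function $F$ define
\[
D_\nu F(x)=\frac\lambda\nu\,\E[F(x+X)]-F(x).
\]
We claim that for all $x\ge0$,
\begin{equation}
D_\nu h(x)+\ind(x>c\sigma)\le C\bigl[(1+e^{-1})e^{-z}+(1+\ell)e^{-\ell}\bigr].
\label{eq:drift}
\end{equation}

\emph{The case $x\le c\sigma$.} For bounded Lipschitz $F$, integration by parts gives
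\begin{equation}
D_\nu F(x)=\int_0^\infty(F'-\theta F)(x+y)\,e^{-\nu y}\,dy .
\label{eq:generator}
\end{equation}
On $(0,c\sigma)$ we have $G'-\theta G=Ce^{-\psi}(\psi-z)/\sigma$, and beyond $c\sigma$ we have $G'-\theta G<0$. So $G'-\theta G$ is positive only on an initial interval on which $G\le Ce^{-z}$. Bounding the integrand in \eqref{eq:generator} by $G'$ on that interval gives $D_\nu G\le Ce^{-z}$. The indicator in the definition of $h$ adds at most $G_0$.

Next let $F=G-G_0\ge0$. If $z\le\ell$, then $e^{-\psi}(\psi-z)\le e^{-z-1}$ and $\theta G_0\le\ell G_0/\sigma$ give
\[
F'-\theta F\le\bigl(Ce^{-z-1}+\ell G_0\bigr)/\sigma .
\]
If $z>\ell$, the same bound holds, because $G'\le\ell G/\sigma$ implies $F'-\theta F\le G'-\ell F/\sigma\le\ell G_0/\sigma$. By \eqref{eq:generator} and $\lambda<\nu$, we get $\lambda\sigma D_\nu F\le Ce^{-z-1}+\ell G_0$. Adding the contributions proves \eqref{eq:drift} in this case.

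\emph{The case $x>c\sigma$.} Here $h$ is constant on $[x,\infty)$, so
\[
-D_\nu h(x)=\Bigl(1-\frac\lambda\nu\Bigr)+\frac\lambda\nu\,z\,(1-G_0)\ge(1-G_0)\min(1,z)\ge1-G_0-e^{-z}.
\]
Since $C\ge1$, this implies \eqref{eq:drift}.

\emph{Summation.} For a job that does not use the server, put $D_\infty h=-h$. Then $D_\infty h(x)+\ind(x>c\sigma)\le0$. Lemma~\ref{lem:balance} states that $\sum_{j\le J}\E[D_{\nu_j}h(W_j)]\ge0$. Summing \eqref{eq:drift} over jobs and servers and dividing by $J$, we obtain
\[
\E[Z(c\sigma)]\le C\bigl[(1+e^{-1})B+(1+\ell)e^{-\ell}\,\E[S]\bigr].
\]
With $v=2+\ln(\E[S]/B)$, the last term in the bracket equals $B(v-1+\ln v)/v$, which is at most $(1+e^{-2})B$. Since $2+e^{-1}+e^{-2}<3$, the first claim follows. Taking $c=\ln\ln Q$ gives the bound $3eB\le9B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Implied constants depend only on $\lambda,\mu,\sigma$.

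\emph{The thresholds.} Since $s_{i+1}\le s_ie^{-1/\ln N}$, we have $M=O(\ln^2N)$. Uniformly in $i<M$, we have $s_i\to\infty$ and $s_{i+1}/s_i\to1$. Hence $s_M=(1+o(1))\ln^4N$, the gaps $x_{i+1}-x_i$ tend to zero uniformly in $i<M$, and \eqref{eq:thresholds} gives
\begin{equation}
x_i=(1+o(1))\,\sigma\ln(N/s_i)\qquad\text{uniformly in }i\le M.
\label{eq:xi}
\end{equation}
Let $\vartheta_i=\mu s_i-\lambda$. Let $\Lambda$ be the continuous function with $\Lambda(0)=0$ and slope $\vartheta_i$ on $[x_i,x_{i+1})$. It is concave, and $\Lambda(x_i)=\mu\sigma(N-s_i)$ by \eqref{eq:thresholds}.

\emph{Regeneration.} Server 1 is always selected, and its backlog is a Markov chain that regenerates at $0$. It is dominated by the backlog of an M/M/1 queue with service times $\xi_{1,j}/\mu$. By Wald's identity, the mean number of steps needed to return to $0$ from $x$ is at most $(x+1/\lambda)/(1/\lambda-1/\mu)$. The mean cycle length therefore lies between $1$ and $O(1)$. By the renewal reward theorem, the long-run probability $\pi$ of a set of backlogs exists, and equals the mean number of visits to the set per cycle divided by the mean cycle length. We show that
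\begin{equation}
e^{-\Lambda(x_i)-O(\ln^3N)}\le\pi[x_i,\infty)\le O(\ln N)\,e^{-\Lambda(x_i)}\qquad(i\le M).
\label{eq:pi}
\end{equation}
This is trivial for $i=1$, so let $i\ge2$.

\emph{Upper bound in \eqref{eq:pi}.} From a state $x\in[x_l,x_{l+1})$, the increment $\zeta=X-T$ satisfies $\E[e^{\vartheta_l\zeta}]=1$. Concavity gives $\Lambda(x+\zeta)\le\Lambda(x)+\vartheta_l\zeta$ when $x+\zeta>0$. So $e^{\Lambda(W_{1,j})}$, set to zero from the first return to $0$ onwards, is a supermartingale. A cycle therefore reaches $[x_i,\infty)$ with probability at most $e^{-\Lambda(x_i)}$. By memorylessness, the overshoot at that moment has mean at most $1/\mu$. The rest of the cycle then has mean length $O(1+x_i)=O(\ln N)$.

\emph{Lower bound in \eqref{eq:pi}.} Let $l<M$. Start at $x\in[x_l,x_{l+1})$ and run the unreflected walk until it leaves this interval. Let $p$ be the probability that it leaves upwards. The overshoot at the top is exponential with rate $\mu s_l$, and the undershoot at the bottom is exponential with rate $\lambda$. The martingale $e^{\vartheta_l(\,\cdot\,-x_l)}$ is bounded before the exit and integrable at the exit. With $\eta=\rho/s_l$, optional stopping gives
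\[
1\le e^{\vartheta_l(x-x_l)}=p\,\eta^{-1}e^{\vartheta_l(x_{l+1}-x_l)}+(1-p)\eta .
\]
Hence
\[
p\ge\eta(1-\eta)\,e^{-\vartheta_l(x_{l+1}-x_l)}\ge\frac{\rho(1-\rho)}{N}\,e^{-(\Lambda(x_{l+1})-\Lambda(x_l))}.
\]
Apply this successively, using the strong Markov property. If an interval is jumped over, we only omit a factor smaller than one. A cycle thus reaches $[x_i,\infty)$ with probability at least $(\rho(1-\rho)/N)^Me^{-\Lambda(x_i)}$. Since $M=O(\ln^2N)$, this proves \eqref{eq:pi}.

\emph{The value of $B$.} We have $B=\sum_{i\le M}\pi[x_i,x_{i+1})\,s_ie^{-\vartheta_i\sigma}$ and $\Lambda(x_i)+\vartheta_i\sigma=\mu\sigma N-\lambda\sigma$. Each factor $s_ie^{-\vartheta_i\sigma}$ is at least $e^{-\mu\sigma N}$. Together with \eqref{eq:pi}, this gives
\[
e^{-\mu\sigma N}\le B\le O(N\ln^3N)\,e^{-\mu\sigma N},
\]
so $\ln(1/B)=\mu\sigma N+O(\ln N)$.

\emph{Part (a).} Let $i$ be the first index with $x_i>c\sigma$. For large $N$ we have $i\le M$, because $x_M\to\infty$. Then $x_i\to c\sigma$, and \eqref{eq:xi} gives $s_i=(e^{-c}+o(1))N$. Since $W\ge W_{1,\tau}$, in the long run
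\[
\Prob(W>c\sigma)\ge\pi[x_i,\infty)\ge e^{-\mu\sigma N(1-e^{-c}+o(1))}=B^{\,1-e^{-c}+o(1)}.
\]
The reverse inequality follows from Thm.~\ref{thm:upper}, because $\E[S]\le N=B^{-o(1)}$.

\emph{Part (b).} Take $\sigma_N=x_{M-1}$. By \eqref{eq:xi},
\[
\sigma_N=(1+o(1))\,\sigma\ln N=(1+o(1))\,\sigma\ln\ln(1/B).
\]
In the long run,
\[
\frac{\Prob(W>\sigma_N)}{B}\ge\frac{\pi[x_M,\infty)}{B}\ge e^{\mu\sigma s_M-O(\ln^3N)},
\]
which tends to infinity because $s_M=(1+o(1))\ln^4N$.
\end{proof}

\end{document}
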